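# Optimal Messages for a Posterior-Sampling Assistant: Sharp Payoffs and Nearly Linear Recommendation Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A user with a $d$-dimensional preference sends a costly message to an AI assistant. The assistant draws $n$ products from its posterior, and the user pays a search cost to pick the best one. Dong, Jhunjhunwala and Kanoria (2026) reduce this problem, for von Mises–Fisher messages and large $d$, to a variational problem whose optimal recommendation set is exponential in $d$.

We first solve their problem in closed form. We give the exact switching curve and reduce the error from $O(\sqrt{\log d/d})$ to $O(1/d)$. We then optimize over *all* message distributions and determine the optimal payoff to within $O(1/d)$ for every pair of cost parameters. Whenever communication is cheaper than search, the limiting payoff is strictly larger than theirs and equals that of the best possible assistant. The optimal set size is then $\Theta(d\log^2 d)$. Finally, for independent features with any distribution on a finite alphabet, we find the limiting payoff and characterize when exponentially many recommendations are needed.

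## 1 Introduction

A generative shopping assistant can learn what a customer wants in two ways. The customer can describe her preferences, or she can inspect several suggestions and choose one. Both take effort. Dong, Jhunjhunwala and Kanoria (2026), henceforth DJK, study this trade-off for an assistant (the *agent*) that samples its suggestions from its posterior.

Their main theorem, Theorem 4, shows that the optimal payoff converges to the value $\mathrm{OPT}_{\mathrm{Joint}}$ of a variational problem. Below some cost threshold the solution is hybrid: the user sends order $d$ nats and also searches exponentially many products. The theorem does not identify the threshold or the optimizer. It also restricts the user to a one-parameter family of messages, although the mutual information cost is defined for any message.

**Research Question.** *What is the best payoff a user can obtain from a posterior-sampling agent, and how many recommendations does it take?*

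### 1.1 Main Contributions

We solve the problem of DJK exactly, remove its restriction on messages, and extend the limit theorem beyond spherical preferences.

#### 1.1.1 Model

We keep the agent, utility and costs of DJK. Preferences and products are unit vectors in $\mathbb R^d$, and utility is their inner product. A nat of communication costs $c_c/d$, and searching $n$ products costs $(c_s/d)\log n$. Write

$$V(c)=\max_{0\le\rho<1}\Big\{\rho+\frac c2\log(1-\rho^2)\Big\}.$$

#### 1.1.2 Results and Insights

**Von Mises–Fisher messages.** Theorem 1 shows that the hybrid regime is exactly the region

$$c_c<\bar c_c(c_s):=c_s\,\frac{c_s+4-\sqrt{c_s^2+4}}{c_s+\sqrt{c_s^2+4}},\tag{1}$$

and that the optimizer is given by a cubic equation. The optimal payoff is $\mathrm{OPT}_{\mathrm{Joint}}-\frac{c_s\log d}{2d}+O(1/d)$.

**Arbitrary messages.** Our main result, Theorem 2, is that the optimal payoff over all messages is

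$$
\begin{cases}
V(c_c)-\dfrac{c_s\log d+(2c_s-c_c)\log\log d}{d}+O(1/d), & c_c<c_s,\\[2mm]
V(c_s)-\dfrac{c_s\log d}{2d}+O(1/d), & c_c\ge c_s.
\end{cases}
$$

In the first case $V(c_c)>\mathrm{OPT}_{\mathrm{Joint}}$, and the optimal set size has order $d\log^2d$. The exponential sets of the hybrid regime are thus due to the message family rather than to posterior sampling.

**Other preference distributions.** Theorem 3 treats independent features. When communication is cheaper, the optimal set-size exponent is the divergence between the distribution of chosen features and the distribution of preferred features.

### 1.2 Related Work

**AI-Assisted Search.** DJK is the closest work, and we know of no later improvement of it. Their Theorem 5 bounds the loss of the limiting policy by $O(\sqrt{\log d/d})$. Their Theorem 8 obtains the limit $V(\min\{c_s,c_c\})$ by changing the *agent*, which samples from a tilted distribution. We reach this value with the posterior-sampling agent unchanged. Castro, Gao and Martin (2023) study costly prompting with a single output.

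**Costly Information Acquisition.** The communication cost comes from rational inattention (Sims, 2003), whose logit solution (Matějka and McKay, 2015) underlies our benchmark. Optimizing over posteriors instead of messages follows Kamenica and Gentzkow (2011). Our mixture posterior resembles the defensive mixtures of importance sampling (Hesterberg, 1995).

**Random Codebooks.** A sampled recommendation set is a random codebook. The $\log d/(2d)$ redundancy is classical in lossy coding (Zhang, Yang and Wei, 1997), and our tail estimates use the tilting method of Bahadur and Ranga Rao (1960). The rate of a mismatched codebook is a mutual information plus a divergence (Yang and Kieffer, 1998; Dembo and Kontoyiannis, 2002; Kontoyiannis and Zamir, 2006). The search-only case of Theorem 3 uses that result. Pronzato and Zhigljavsky (2026) optimize the codebook distribution for spherically symmetric sources. Here the codebook distribution must be the posterior, so it can be shaped only by paying for information.

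## 2 Model Description

The preference $h$ has the uniform law $\sigma$ on $\mathcal S^{d-1}$. Densities on the sphere are taken with respect to $\sigma$, and $D$ is KL divergence. Fix $c_s,c_c>0$ and put $\lambda_s=c_s/d$, $\lambda_c=c_c/d$ and $c_{\min}=\min\{c_s,c_c\}$.

**User–Agent interaction.** A *policy* consists of a message kernel and a measurable set size $n(m)\ge1$.

1. *Communication:* The user draws a message $m$ from the kernel given $h$. Messages lie in any standard Borel space.
2. *Recommendation:* The agent draws $\theta_1,\dots,\theta_{n(m)}$ i.i.d. from the posterior $q_m$, independently of $h$ given $m$.
3. *Search:* The user picks the best product $\theta^*$, breaking ties by index, and receives $M=\max_i\langle h,\theta_i\rangle$.

**Objective.** The payoff is $\mathbb E[M-\lambda_s\log n(m)-\lambda_cD(q_m\|\sigma)]$. Its supremum over all policies is $\mathcal P_d^{\mathrm{all}}$.

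**The policies of DJK.** Let $\Lambda(\kappa)=\log\int e^{\kappa x_1}\sigma(dx)$. The von Mises–Fisher law $\mathrm{vMF}(a)$ has density $e^{\langle a,x\rangle-\Lambda(|a|)}$. DJK take $m\sim\mathrm{vMF}(\kappa h)$ and a constant $n$, so that $q_m=\mathrm{vMF}(\kappa m)$. Denote this payoff by $\mathcal P_d(\kappa,n)$. Their limiting problem is

$$\mathrm{OPT}_{\mathrm{Joint}}=\max_{0\le\rho<1,\ \alpha\ge0}\Big\{f(\rho,\alpha)-c_s\alpha+\frac{c_c}2\log(1-\rho^2)\Big\}.\tag{2}$$

Here $f(\rho,\alpha)$ is the maximum of $\rho z_1+\sqrt{1-\rho^2}\,z_2$ over $z$ in the open unit disc subject to

$$I_\rho(z):=-\frac{\rho(z_1-\rho)}{1-\rho^2}-\frac12\log\frac{1-|z|^2}{1-\rho^2}\le\alpha.$$

In their variables, $z=(w,\sqrt{1-w^2}\,x)$. From an optimizer $(\rho^*,\alpha^*)$ they build the policy $\kappa^*_\infty=(d-3)\rho^*/(1-\rho^{*2})$, $n^*_\infty=\lfloor e^{d\alpha^*}\rfloor$.

Throughout, $d$ is sufficiently large. Constants in $O(\cdot)$ and $\asymp$, and the generic constant $C$, may depend on $(c_s,c_c)$ but not on $d$ or the policy.

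### 2.1 Reduction to a Single Posterior

For a density $q$ with $D(q\|\sigma)<\infty$, let $h,\theta_1,\dots,\theta_n$ be i.i.d. from $q$ and define

$$\Phi(q,n)=\mathbb E M-\lambda_s\log n-\lambda_cD(q\|\sigma).$$

**Lemma 1.** *We have $\mathcal P_d^{\mathrm{all}}=\sup_{q,n}\Phi(q,n)$, and every value $\Phi(q,n)$ is the payoff of a policy with constant set size $n$.*

The proof is in Appendix A.1.

## 3 Main Results and Insights under Posterior Sampling

### 3.1 Intuition behind the Scaling Laws

A sample from $\mathrm{vMF}(\kappa m)$ is far from $m$, although $m$ is the best single recommendation. Suppose instead that the user sends an almost exact message with a small probability $\varepsilon$, without saying when she does so. The posterior then has a spike of mass $\varepsilon$ near $m$. A set of many more than $1/\varepsilon$ samples is likely to contain a product from the spike, which serves the user well even when her message was noisy.

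The spike costs about $\varepsilon d\log d$ nats. The set misses it with probability about $e^{-n\varepsilon}$. This suggests $\varepsilon\asymp1/(d\log d)$ and $n\varepsilon\asymp\log d$, so $n\asymp d\log^2d$. The set then holds about $\log d$ products from the spike. Spreading the spike along a short arc makes the choice among them informative and saves $\log\log d$ nats. The main work is to prove that no other message does better.

### 3.2 Theoretical Results for von Mises–Fisher Messages

**Theorem 1 (Exact Interaction Policy and Sharp Rate).** *Let $\beta=1/c_s$ and $\delta_0=\beta+\frac12-\sqrt{\beta^2+\frac14}$.*

1. *Switching Curve: Problem (2) has a unique optimizer. Always $\alpha^*>0$, and $\rho^*>0$ if and only if (1) holds.*

2. *Solution: If $c_c\ge\bar c_c(c_s)$, let $\delta=\delta_0$. Otherwise let $\delta$ be the unique root in $(0,\delta_0)$ of*
$$(1-c_c/c_s)(\beta+\delta-\delta^2)=(1-2\delta)(\beta+\delta+\delta^2-2\beta\delta).$$
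*Put $S=(\beta+\delta-\delta^2)/(2\delta)$ and $s=S-\beta+\delta$. Then*
$$\rho^*=\sqrt{1-\frac1s},\qquad \alpha^*=\frac12\log\frac Ss-\frac{(s-1)\delta}{S},$$
$$\mathrm{OPT}_{\mathrm{Joint}}=c_s\Big(S-s-\frac12\log\frac Ss\Big)-\frac{c_c}2\log s.$$

3. *Strict Monotonicity: In the region (1),*
$$\frac{\partial\rho^*}{\partial c_c}<0,\qquad\frac{\partial\rho^*}{\partial c_s}>0,\qquad\frac{\partial\alpha^*}{\partial c_c}>0,\qquad\frac{\partial\alpha^*}{\partial c_s}<0.$$

4. *Sharp Rate: Both $\sup_{\kappa,n}\mathcal P_d(\kappa,n)$ and $\mathcal P_d(\kappa^*_\infty,n^*_\infty)$ equal*
$$\mathrm{OPT}_{\mathrm{Joint}}-\frac{c_s\log d}{2d}+O(1/d).$$

Formula (1) gives $\bar c_c(c_s)<\min\{c_s,2\}$, and $\bar c_c(c_s)\to2$ as $c_s\to\infty$. For $c_c\ge\bar c_c(c_s)$ the value is $V(c_s)$. The monotonicity argument of DJK assumes that communication and search are substitutes, a property that we prove. Part 4 shows that their policy loses only $O(1/d)$ within its class. The proof is in Appendix B.1.

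### 3.3 Theoretical Results for Arbitrary Messages

**Theorem 2 (Optimal Payoff over All Messages).**

1. *Cheap Communication: If $c_c<c_s$, then*
$$\mathcal P_d^{\mathrm{all}}=V(c_c)-\frac{c_s\log d+(2c_s-c_c)\log\log d}{d}+O(1/d).$$
*An explicit policy with $n=\lceil2d\log^2d\rceil$ attains this up to $O(1/d)$. Conversely, for fixed $K$, every policy with constant set size $n$ and payoff at least $\mathcal P_d^{\mathrm{all}}-K/d$ has $n\asymp d\log^2d$, with constants that also depend on $K$.*

2. *Cheap Search: If $c_c\ge c_s$, then*
$$\mathcal P_d^{\mathrm{all}}=V(c_s)-\frac{c_s\log d}{2d}+O(1/d).$$
*Pure search attains this up to $O(1/d)$.*

3. *Comparison: No agent, whatever its rule for choosing products from the message, yields more than $V(c_{\min})+O(1/d)$. If $c_c<c_s$, then*
$$\mathrm{OPT}_{\mathrm{Joint}}\le V(c_c)-(c_s-c_c)\alpha^*<V(c_c).$$

The switching curve therefore moves from (1) to the diagonal, and posterior sampling loses nothing in the limit. The gain can be large. At $(c_s,c_c)=(10,2)$ the limiting payoff rises from about $0.050$ to about $0.226$. With $c_c=2$, the ratio tends to infinity as $c_s\to\infty$.

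These statements are asymptotic. Their constants are not uniform near the diagonal, and $d\log^2d$ can exceed $e^{d\alpha^*}$ for moderate $d$. The proof is in Appendix B.2.

## 4 Recommendations with Independent Features

Let $\mathcal X$ be a finite set, $p$ a law on $\mathcal X$ with full support, and $u:\mathcal X^2\to[-1,1]$. Replace the sphere by $\mathcal X^d$, the prior by $p^{\otimes d}$, and the utility by $u_d(h,\theta)=\frac1d\sum_ju(h_j,\theta_j)$. Policies and costs are as before.

For a law $\pi$ on $\mathcal X^2$ with first marginal $p$, let $\pi_2$ be its second marginal and $I(\pi)$ its mutual information. Define

$$\Psi(\pi)=\mathbb E_\pi u-c_{\min}I(\pi)-c_sD(\pi_2\|p).$$

**Theorem 3 (Independent Features).** *The function $\Psi$ has a unique maximizer $\pi^*$.*

1. *Convergence: The optimal payoff over all messages tends to $\Psi(\pi^*)$.*

2. *Optimal Effort: If $c_c<c_s$, every asymptotically optimal sequence of policies satisfies*
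$$\frac{I(h;m)}d\to I(\pi^*),\qquad\frac{\mathbb E\log n(m)}d\to D(\pi_2^*\|p).$$
*For $u(x,y)=\mathbf 1\{x=y\}$ and nonuniform $p$, both limits are positive.*

A hybrid regime can thus survive the optimal choice of message. It does so when the products that users should buy are rare under the distribution of their preferences. On the sphere, symmetry removes this mismatch. The proof is in Appendix C.

## 5 Conclusion

In the model of DJK, a well-chosen message lets a posterior-sampling agent match an optimally tuned one in the limit. When communication is cheaper than search, this takes order $d\log^2d$ recommendations. We have not determined the constants in the $O(1/d)$ terms, or the behavior when $c_s-c_c$ shrinks with $d$.

## A Proofs of Essential Lemmas

### A.1 Proof of Lemma 1

Conditioning on $m$ shows that a policy with finite costs has payoff $\mathbb E\,\Phi(q_m,n(m))$.

Conversely, take $h_0\sim q$ and an independent Haar-distributed rotation $O$. Set $h=Oh_0$ and $m=O$. Then $h\sim\sigma$, so the conditional law of $m$ given $h$ is a valid message kernel. Every posterior is a rotation of $q$, and $\Phi$ is rotation invariant. ∎

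### A.2 Estimates on the Sphere

For $k\ge0$ define

$$\psi(k)=\max_{0\le\rho<1}\Big\{k\rho+\tfrac12\log(1-\rho^2)\Big\},\qquad S(k)=\tfrac12+\sqrt{\tfrac14+k^2}.$$

The maximizer $\rho(k)=k/S(k)$ solves $k=\rho/(1-\rho^2)$. Moreover,

$$S=\frac1{1-\rho^2},\qquad S^2-S=k^2,\qquad\psi=S-1-\tfrac12\log S.$$

In particular $\psi$ is a smooth function of $k^2$, and $V(c)=c\,\psi(1/c)$.

**Lemma 2.** *Fix $B<\infty$. Let $\theta\sim\mathrm{vMF}(db)$ with $k=|b|\le B$, and put $z_b=b/S(k)$. The following hold with constants depending only on $B$.*

*(i) $\Lambda(dk)=d\psi(k)+O(1)$.*

*(ii) For a unit vector $e$, let $t_0=\langle e,z_b\rangle$. The Lebesgue density of $\langle e,\theta\rangle$ at $t$ is at most $C\sqrt d\,e^{-d(t-t_0)^2/C}$. For $|t-t_0|\le1/C$, it is at least $C^{-1}\sqrt d\,e^{-Cd(t-t_0)^2}$.*

*(iii) $\Lambda'(dk)=\rho(k)+O(1/d)$ and $D(\mathrm{vMF}(db)\|\sigma)=-\frac d2\log(1-\rho(k)^2)+O(1)$.*

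*Proof.* Project $\theta$ onto a plane containing $b$ and $e$. On the unit disc, the projection has density

$$\frac{d-2}{2\pi}(1-|z|^2)^{\frac{d-4}2}e^{d\langle b,z\rangle-\Lambda(dk)}\ \asymp\ d\,e^{d\psi(k)-\Lambda(dk)}\,e^{-(d-4)J(z)},$$

where $J(z)=\psi(k)-\langle b,z\rangle-\frac12\log(1-|z|^2)$. The function $J$ and its gradient vanish at $z_b$, which is bounded away from the unit circle. Its Hessian is at least the identity. Hence $J(z)\ge\frac12|z-z_b|^2$ everywhere, and $J(z)\le C|z-z_b|^2$ for $|z-z_b|\le1/C$. Integrating over the disc gives (i). Integrating over lines then gives (ii).

For (iii), let $W$ be the coordinate of $\theta$ along $b$, and let $A=\mathbb EW=\Lambda'(dk)\ge0$. The derivative of $e^{dkw}(1-w^2)^{(d-1)/2}$ integrates to zero on $[-1,1]$, so $(d-1)A=dk\,\mathbb E(1-W^2)$. By (ii), $\operatorname{Var}W=O(1/d)$, and hence $A=k(1-A^2)+O(1/d)$. Subtracting $\rho=k(1-\rho^2)$ gives $(A-\rho)(1+k(A+\rho))=O(1/d)$. Finally, the divergence equals $dkA-\Lambda(dk)$. ∎

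Let $\mathcal B(x,r)=\{y\in\mathcal S^{d-1}:|x-y|\le r\}$. For $0<r\le1$,

$$(r/3)^d\le\sigma(\mathcal B(x,r))\le\sqrt d\,r^{d-1}.\tag{3}$$

The lower bound is the standard covering estimate. For the upper bound, a coordinate of a uniform point has density at most $\sqrt d(1-w^2)^{(d-3)/2}$, and on the cap $1-r^2/2\le w\le1$ we have $1-w^2\le r^2$. By Fubini's theorem and Markov's inequality, every probability law $q$ then satisfies

$$\sigma\{x:q(\mathcal B(x,r))\ge\tau\}\le\sqrt d\,r^{d-1}/\tau.\tag{4}$$

### A.3 The Gibbs Inequality

Let $h\sim q$, and let $G$ be a random positive function on the sphere, independent of $h$, with $\log G$ bounded. Jensen's inequality applied to $G(h)/q(h)$ gives

$$\mathbb E\log\frac{q(h)}{G(h)}\ge-\log\mathbb E\int G\,d\sigma.\tag{5}$$

## B Proofs of Results in Section 3

### B.1 Proof of Theorem 1

**Parts 1 and 2: Solving the limiting problem.** Put $k=\rho/(1-\rho^2)$ and $s=1/(1-\rho^2)\ge1$. Then $k\rho=s-1$, $k^2=s^2-s$, and

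$$I_\rho(z)=\psi(k)-kz_1-\tfrac12\log(1-|z|^2).$$

This function is nonnegative and vanishes only at $(\rho,0)$.

For fixed $\rho$, maximizing jointly over $(\alpha,z)$ forces $\alpha=I_\rho(z)$. With $a=(k+\beta\rho,\ \beta\sqrt{1-\rho^2})$ and $S=S(|a|)$, we obtain

$$
\begin{aligned}
H(s,c_s)&:=\max_\alpha\{f(\rho,\alpha)-c_s\alpha\}\\
&=c_s\max_{|z|<1}\big\{\langle a,z\rangle+\tfrac12\log(1-|z|^2)-\psi(k)\big\}\\
&=c_s\big(\psi(|a|)-\psi(k)\big)=c_s\big(S-s-\tfrac12\log(S/s)\big).
\end{aligned}
$$

The unique maximizer is $z^*=a/S$, and $S^2-S=|a|^2=s^2-s+2\beta(s-1)+\beta^2$.

Set $x=s+\beta-\frac12$, $y=S-\frac12$ and $\delta=x-y$. The last equation says $x^2-y^2=\beta$. Therefore

$$\delta=\frac\beta{x+y},\qquad S=s+\beta-\delta,\qquad2\delta S=\beta+\delta-\delta^2.\tag{6}$$

As $s$ increases from $1$ to $\infty$, $\delta$ decreases from $\delta_0$ to $0$. Since $x>y>\max\{\beta,\frac12\}$, we have $0<\delta<\min\{\beta,\frac12\}$. Using $kz_1^*=(s-1)(s+\beta)/S$, the optimal exponent for this $\rho$ is

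$$\alpha(s,c_s)=I_\rho(z^*)=\tfrac12\log(S/s)-(s-1)\delta/S.$$

It is positive because $z_2^*>0$.

Now $\partial_sS=x/y$ and $\partial_s\delta=-\delta/y$. Differentiating gives

$$\partial_s\Big(H-\frac{c_c}2\log s\Big)=\frac{c_sg-c_c}{2s},\qquad g:=1-\frac sS(1-2\delta).\tag{7}$$

Since $yS-xs=\beta(x-1)-\delta/2$,

$$ysS\,\partial_s\log(1-g)=\beta(x-1)-\frac\delta2+\frac{2\delta sS}{1-2\delta}\ \ge\ \beta^2-\delta^2+\frac{\beta+\delta}2>0.$$

The first inequality uses $x-1\ge\beta-\frac12$, $s\ge1$ and (6). Thus $\partial_sg<0$. Also $g\to0$ as $s\to\infty$, and at $s=1$,

$$c_sg=\frac{c_s+2}{S(\beta)}-c_s=\bar c_c(c_s).$$

By (7), the unique optimal $s$ is $1$ when $c_c\ge\bar c_c(c_s)$. Otherwise it is the unique solution of $c_sg=c_c$. Substituting (6) turns this equation into the stated cubic.

**Part 3: Monotonicity.** Fix $s$ and regard $g$ as a function of $\beta\ge0$. It vanishes at $\beta=0$. We have $\partial_\beta y=(x-\frac12)/y$ and $\partial_\beta\log(1-2\delta)=-1/y$. With $\phi=(x+y)/(yS)$, it follows that

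$$\partial_\beta g=(1-g)\phi,\qquad\partial_\beta^2g=-(1-g)(\phi^2-\partial_\beta\phi).$$

Using $\partial_\beta(x/y)=(x/2-\beta)/y^3$, we find

$$y^3S(\phi^2-\partial_\beta\phi)=\frac yS(x+y)\Big(2x+y-\frac12\Big)-\frac x2+\beta>0,$$

because $y/S\ge\frac12$ and $2x+y-\frac12\ge1$. So $g$ is strictly concave in $\beta$, and

$$\partial_{c_s}(c_sg)=g-\beta\,\partial_\beta g>0.$$

The implicit function theorem applied to $c_sg=c_c$ now shows that the optimal $s$ has negative derivative in $c_c$ and positive derivative in $c_s$. This gives the claims for $\rho^*$.

By the envelope theorem, $\alpha(s,c_s)=-\partial_{c_s}H$. Since $H$ is a maximum of affine functions of $c_s$, we have $\partial_{c_s}\alpha\le0$. By (7), $\partial_s\alpha=-\partial_{c_s}(c_sg)/(2s)<0$. The chain rule gives the claims for $\alpha^*$.

**Part 4: Sharp rate.** Write $\kappa=dk$. The divergence $\kappa\Lambda'(\kappa)-\Lambda(\kappa)$ increases with $\kappa$. By Lemma 2(iii), the communication cost exceeds $1$ once $k$ exceeds a constant. Since $\mathcal P_d(0,1)=0$, we may assume that $k$ is bounded.

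Let $\rho=\rho(k)$ and $W=\langle h,m\rangle$, and define

$$\chi(w)=\psi\big(\sqrt{k^2+2k\beta w+\beta^2}\big)-\psi(k).$$

Then $c_s\chi(\rho)=H$. Lemma 2 gives $\mathbb E(W-\rho)=O(1/d)$ and $\mathbb E(W-\rho)^2=O(1/d)$. Taylor's theorem therefore yields $c_s\mathbb E\chi(W)=H+O(1/d)$.

Condition on $(h,m)$ and let $U=\langle h,\theta_1\rangle$. By Lemma 2(i), the density of $U$ at $t$ is

$$e^{d\chi(W)-d\beta t+O(1)}\,\tilde p(t),\tag{8}$$

where $\tilde p$ is the density of $\langle h,\theta\rangle$ for $\theta\sim\mathrm{vMF}(d(km+\beta h))$. Lemma 2(ii) applies to $\tilde p$ with center

$$t_0(W)=\frac{kW+\beta}{S(|km+\beta h|)}.$$

This center is uniformly Lipschitz in $W$. Its value $t_0(\rho)$ is the utility at $z^*$, namely $H+c_s\alpha(s,c_s)$. Define

$$T=c_s\chi(W)+\lambda_s\big(\log n-\tfrac12\log d\big).$$

*Upper bound.* From (8) and $\tilde p\le C\sqrt d$, we get $n\,\mathbb P(U>T+\tau\mid h,m)\le Ce^{-d\beta\tau}$ for $\tau\ge0$. A union bound gives $\mathbb EM\le\mathbb ET+O(1/d)$. Together with Lemma 2(iii), this shows, uniformly in $n$ and bounded $k$,

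$$\mathcal P_d(\kappa,n)\le H+\frac{c_c}2\log(1-\rho^2)-\frac{c_s\log d}{2d}+O(1/d).\tag{9}$$

*Lower bound.* For $(\kappa^*_\infty,n^*_\infty)$ we have $\rho=\rho^*+O(1/d)$ and $\log n=d\alpha^*+O(1)$. Hence

$$|T-t_0(W)|\le C|W-\rho|+C(\log d)/d.$$

Let $\tau_1>0$ be a small constant, and suppose $0\le\tau\le\tau_1$ and $|W-\rho|\le\tau_1$. Integrating (8) over $[T-\tau,\,T-\tau+1/d]$ gives

$$n\,\mathbb P(U>T-\tau\mid h,m)\ge C^{-1}e^{d\beta\tau-Cd\tau^2-Cd(W-\rho)^2}\ge C^{-1}e^{d\beta(\tau-\tau_W)/2},$$

where $\tau_W=C'(W-\rho)^2$ for a constant $C'$. Decrease $\tau_1$ so that $\tau_W\le\tau_1/2$. Then

$$\mathbb P(M\le T-\tau\mid h,m)\le\exp\big(-C^{-1}e^{d\beta(\tau-\tau_W)/2}\big).$$

We integrate over $\tau$. The range $\tau>\tau_1$ contributes $o(1/d)$, by monotonicity and because $T-M$ is bounded. The result is

$$\mathbb E[(T-M)_+\mid h,m]\le C(W-\rho)^2+C/d.$$

For $|W-\rho|>\tau_1$ this bound holds trivially with a larger $C$. So $\mathbb EM\ge\mathbb ET-O(1/d)$, and (9) is an equality for this policy. Its leading term is $\mathrm{OPT}_{\mathrm{Joint}}+O(1/d)$. ∎

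### B.2 Proof of Theorem 2

Put $\kappa=d/c_{\min}$, and let $v_\theta(x)=e^{\kappa\langle\theta,x\rangle-\Lambda(\kappa)}$. Note that $v_\theta\le e^\kappa$ and $\Lambda(\kappa)/\kappa=V(c_{\min})+O(1/d)$.

#### Part 3: Comparison

Let $h\sim q$ be independent of any $n$ products. Applying (5) with $G=\max_iv_{\theta_i}$, whose integral is at most $n$, gives

$$\mathbb EM-\kappa^{-1}\big(D(q\|\sigma)+\log n\big)\le\Lambda(\kappa)/\kappa.\tag{10}$$

Conditioning on the message proves the first claim. If $c_c<c_s$, then (10) bounds the payoff of $(\kappa^*_\infty,n^*_\infty)$ by $V(c_c)-(\lambda_s-\lambda_c)\log n^*_\infty+O(1/d)$. Letting $d\to\infty$ and using Theorem 1 proves the second claim.

#### Part 1: Construction

Here $\kappa=1/\lambda_c$. Let

$$\ell=\log d,\qquad\varepsilon=\frac1{d\ell},\qquad n=\lceil2d\ell^2\rceil.$$

With $e_1,e_2$ orthonormal, consider the arc

$$\zeta(t)=\cos(t/\sqrt d)\,e_1+\sin(t/\sqrt d)\,e_2,\qquad0\le t\le\ell.$$

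Draw an index $t$ uniformly from $[0,\ell]$. Let $q_0$ be the law of a point drawn from $v_{\zeta(t)}$. Let $q_1$ be the law of a uniform point of $\mathcal B(\zeta(t),d^{-1/2})$. We use the posterior

$$q=(1-\varepsilon)q_0+\varepsilon q_1.$$

*Communication cost.* Convexity and (3) give $\varepsilon D(q_1\|\sigma)\le\varepsilon d\log(3\sqrt d)=O(1)$. For $h_0\sim v_{\zeta(t)}$ we have

$$D(q_0\|\sigma)=\kappa\Lambda'(\kappa)-\Lambda(\kappa)-I(t;h_0).$$

To bound the last term, let $z$ be the projection of $h_0$ onto the plane of the arc, and let $\rho_0=\rho(1/c_c)>0$. Lemma 2(ii) gives $\mathbb E|z-\rho_0\zeta(t)|^2=O(1/d)$. Choose $\hat t\in[0,\ell]$ to minimize $|z-\rho_0\zeta(\hat t)|$. Then

$$\frac{2\rho_0}{\pi\sqrt d}|t-\hat t|\le\rho_0|\zeta(t)-\zeta(\hat t)|\le2|z-\rho_0\zeta(t)|,$$

so $\mathbb E(t-\hat t)^2=O(1)$. The Gaussian maximum-entropy bound gives

$$I(t;h_0)\ge\log\ell-\tfrac12\log\big(2\pi e\,\mathbb E(t-\hat t)^2\big)\ge\log\ell-C.$$

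By convexity of divergence,

$$D(q\|\sigma)\le\kappa\Lambda'(\kappa)-\Lambda(\kappa)-\log\ell+C.$$

*Utility.* With probability $1-\varepsilon$, the preference $h$ comes from $q_0$, say with index $t$. Among the recommendations drawn from $q_1$, let $\theta$ be the one whose index $t'$ is closest to $t$.

For $0\le x\le\ell$, the probability that no such index lies within $x$ of $t$ is at most $(1-\varepsilon x/\ell)^n\le e^{-2x}$. So $\theta$ exists with probability at least $1-d^{-2}$, and $\mathbb E[(t-t')^2;\ \theta\text{ exists}]\le\frac12$.

Given $t$ and the recommendations with their indices, the mean of $h$ is $\Lambda'(\kappa)\zeta(t)$. The conditional mean of $\langle h,\theta\rangle$ is therefore

$$\Lambda'(\kappa)\Big(1-\tfrac12|\zeta(t)-\theta|^2\Big)\ge\Lambda'(\kappa)-\frac{(t-t')^2+1}d.$$

Thus $\mathbb EM\ge\Lambda'(\kappa)-O(1/d)$. Combining the two estimates,

$$\Phi(q,n)\ge\lambda_c\Lambda(\kappa)+\lambda_c\log\log d-\lambda_s(\log d+2\log\log d)-O(1/d).$$

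By Lemma 1, this is the required lower bound on $\mathcal P_d^{\mathrm{all}}$.

#### Setup for the upper bounds

Assume $c_c\le c_s$, and let $\gamma=c_s/c_c\ge1$. For any $(q,n)$, define the loss

$$\mathcal L(q,n):=\Lambda(\kappa)-\kappa\Phi(q,n)=\gamma\log n+R,\qquad R:=\mathbb E\log\frac{q(h)}{v_{\theta^*}(h)}.$$

By (10), $R\ge-\log n$, so $\mathcal L\ge(\gamma-1)\log n$.

Let $\Theta=(\theta_i)_{i\le n}$ be the recommendation set, and let $\Theta'=(\theta_j')_{j\le n}$ be an independent copy. For a preference $x$, write $\theta^*(x)$ and $\theta'(x)$ for the best products in the two sets, and $M(x)$ and $M'(x)$ for their utilities. We omit the argument when $x=h$.

#### Part 1: Upper bound and set size

Here $\gamma>1$. We must show

$$\mathcal L\ge\gamma\log d+(2\gamma-1)\log\log d-C.\tag{11}$$

We may assume $\mathcal L\le2\gamma\log d$. Then $\log n\le C\log d$ and $R\le C\log d$.

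*Step 1: Two independent searches choose nearly the same product.* Define

$$\omega(\theta,\theta')=-\log\int\sqrt{v_\theta v_{\theta'}}\,d\sigma=\Lambda(\kappa)-\Lambda\big(\kappa|\theta+\theta'|/2\big).$$

Since $\Lambda$ is convex, $\Lambda(0)=0$, and $|\theta+\theta'|/2\le1-|\theta-\theta'|^2/8$, we have

$$\omega(\theta,\theta')\ge\Lambda(\kappa)\,|\theta-\theta'|^2/8.$$

Apply (5) with

$$G(x)=\sqrt{v_{\theta^*(x)}(x)\,v_{\theta'(x)}(x)}\ e^{\omega(\theta^*(x),\theta'(x))}.$$

This function is bounded by a sum of $n^2$ probability densities, one for each pair $(\theta_i,\theta_j')$. By the symmetry of the two sets, (5) reads $R-\mathbb E\,\omega(\theta^*,\theta')\ge-2\log n$. As $\Lambda(\kappa)\ge d/C$, we conclude that

$$\mathbb E|\theta^*-\theta'|^2\le C(\log d)/d.\tag{12}$$

*Step 2: The chosen product lies in a very small set.* Put $r=d^{-1/4}$ and

$$\mathcal A=\{x:q(\mathcal B(x,r))\ge1/(2n)\},\qquad\varepsilon=q(\mathcal A),\qquad\eta=\mathbb P(\theta^*\notin\mathcal A).$$

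Condition on $(h,\Theta)$ with $\theta^*\notin\mathcal A$. By a union bound, $\Theta'$ avoids $\mathcal B(\theta^*,r)$ with probability at least $\frac12$. Hence (12) gives

$$\eta\le2\,\mathbb P(|\theta^*-\theta'|>r)\le Cd^{-1/2}\log d\le d^{-1/3}.$$

If $\Theta$ misses $\mathcal A$, then $\theta^*\notin\mathcal A$. Therefore

$$(1-\varepsilon)^n\le d^{-1/3}.\tag{13}$$

Finally, let $\Gamma=\frac15d\log d$. By (4) and $\log n\le C\log d$,

$$e^\kappa\sigma(\mathcal A)\le2n\sqrt d\,e^\kappa d^{-(d-1)/4}\le e^{-\Gamma}.$$

*Step 3: Mass on this set is expensive.* Apply (5) with

$$G(x)=v_{\theta^*(x)}(x)\exp\big(\Gamma\,\mathbf 1\{x\in\mathcal A\}-\mathbf 1\{\theta^*(x)\notin\mathcal A\}\log n\big).$$

Its integral over $\mathcal A$ is at most $1$. Off $\mathcal A$, it is at most $\sum_iv_{\theta_i}(x)(\mathbf 1\{\theta_i\in\mathcal A\}+1/n)$. Thus $\mathbb E\int G\,d\sigma\le n\varepsilon+2$, and

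$$R\ge\Gamma\varepsilon-\eta\log n-\log(n\varepsilon+2).\tag{14}$$

Here $\eta\log n=o(1)$. In particular $\Gamma\varepsilon\le C\log d$, so $\varepsilon\le\frac12$. Then $(1-\varepsilon)^n\ge e^{-2n\varepsilon}$, and (13) yields

$$N:=n\varepsilon\ge\tfrac16\log d.$$

Substituting $\log n=\log\Gamma+\log N-\log(\Gamma\varepsilon)$ and (14) into $\mathcal L=\gamma\log n+R$ gives

$$\mathcal L\ge\gamma\log\Gamma+(\gamma-1)\log N+\big[\Gamma\varepsilon-\gamma\log(\Gamma\varepsilon)\big]-C.\tag{15}$$

The bracket is bounded below, which proves (11).

*Step 4: The set size.* Suppose a policy with constant $n$ is within $K/d$ of optimal. Some posterior then has $\Phi(q_m,n)$ at least as large as the policy's payoff. By the construction above, its loss exceeds the right side of (11) by at most a constant, so (15) applies to it. Since $\gamma>1$, this forces $N\asymp\log d$. The bracket diverges as $\Gamma\varepsilon\to0$ or $\infty$, so it also forces $\Gamma\varepsilon\asymp1$. Hence $n=N/\varepsilon\asymp d\log^2d$.

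#### Part 2: Cheap search

Since $c_c\ge c_s>\bar c_c(c_s)$, Theorem 1 gives the lower bound by pure search. The optimal payoff is nonincreasing in $c_c$, so it suffices to prove the upper bound when $c_c=c_s$. Thus $\gamma=1$, and we must show that

$$\mathcal L^*:=\inf_{q,n}\mathcal L(q,n)\ge\tfrac12\log d-C.$$

We already know that $0\le\mathcal L^*\le\frac12\log d+C$. Choose $(q,n)$ with $\mathcal L(q,n)\le\mathcal L^*+1$. Its payoff is positive, so $\log n\le d/c_s$.

*Step 1: Two searches give nearly the same utility.* Let $\Delta(x)=\kappa(M(x)-M'(x))$. The law of $\Delta=\Delta(h)$ is symmetric, so merging the two sets gives

$$\mathcal L^*\le\mathcal L(q,2n)=\mathcal L(q,n)+\log2-\tfrac12\mathbb E|\Delta|.$$

Hence $\mathbb E|\Delta|\le4$.

*Step 2: A typical product has no close neighbor.* Now put $r=e^{-2/c_s-2}$ and

$$\mathcal A=\{x:q(\mathcal B(x,r))\ge1/(nd)\}.$$

By (4), $e^\kappa\sigma(\mathcal A)\le e^{-d}$. The function $G(x)=v_{\theta^*(x)}(x)\,e^{d\,\mathbf 1\{x\in\mathcal A\}}$ therefore has integral at most $n+1$. By (5),

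$$d\,q(\mathcal A)\le R+\log(n+1)\le\mathcal L+\log2\le C\log d.$$

A union bound over $\Theta'$ then gives

$$\mathbb P\big(\Theta'\text{ meets }\mathcal B(\theta_1,r)\big)\le q(\mathcal A)+1/d\le C(\log d)/d.\tag{16}$$

*Step 3: Anti-concentration.* Fix $\theta$ and a set $\Theta'$ that avoids $\mathcal B(\theta,r)$. We claim that

$$\int v_\theta(x)\,e^{-\kappa|\langle x,\theta\rangle-M'(x)|}\,\sigma(dx)\le C/\sqrt d.\tag{17}$$

Write $x\sim v_\theta$ as $x=\theta\sin\varphi+Y\cos\varphi$, where $|\varphi|<\pi/2$ and $Y$ is a unit vector orthogonal to $\theta$. The variables $\varphi$ and $Y$ are independent. By Lemma 2(ii), $\varphi$ has density at most $C\sqrt d$. We have

$$\langle x,\theta\rangle-M'(x)=F_Y(\tan\varphi)\cos\varphi,\qquad F_Y(\tau)=\min_j\big\{\tau(1-\langle\theta,\theta_j'\rangle)-\langle Y,\theta_j'\rangle\big\}.$$

Every affine function in the minimum has slope at least $r^2/2$. So $F_Y$ has a unique zero $\tan\varphi_0$, with $|\varphi_0|<\pi/2$ depending on $Y$, and

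$$|\langle x,\theta\rangle-M'(x)|\ge\frac{r^2}2\cos\varphi\,|\tan\varphi-\tan\varphi_0|\ge\frac{r^2}2|\sin(\varphi-\varphi_0)|.$$

The integral of $e^{-a|\sin\varphi|}$ over an interval of length $\pi$ is at most $\pi/a$. Taking $a=\kappa r^2/2$ proves (17).

*Step 4: Conclusion.* Let

$$G(x)=v_{\theta^*(x)}(x)\,e^{-|\Delta(x)|}\le\sum_iv_{\theta_i}(x)\,e^{-\kappa|\langle x,\theta_i\rangle-M'(x)|}.$$

Each summand has integral at most $1$. By (17), its integral is at most $C/\sqrt d$ outside an event whose probability is bounded by (16). Therefore $\mathbb E\int G\,d\sigma\le Cn/\sqrt d$.

Now (5) gives $R+\mathbb E|\Delta|\ge-\log(Cn/\sqrt d)$. By Step 1, $\mathcal L=R+\log n\ge\frac12\log d-C$. The same bound follows for $\mathcal L^*\ge\mathcal L-1$. ∎

## C Proofs of Results in Section 4

### C.1 Proof of Theorem 3

Since $I(\pi)+D(\pi_2\|p)=D(\pi\|p\otimes p)$, we can write

$$\Psi(\pi)=\mathbb E_\pi u-c_{\min}D(\pi\|p\otimes p)-(c_s-c_{\min})D(\pi_2\|p).\tag{18}$$

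This is continuous and strictly concave on a compact convex set, so it has a unique maximizer.

**Upper bound.** Take a policy with finite costs, and put

$$a=\frac{I(h;m)}d,\qquad b=\frac{\mathbb E\log n(m)}d,\qquad\xi=\frac{I(h;\theta^*\mid m)}d.$$

Let $\bar\pi$ be the average over $j$ of the laws of $(h_j,\theta_j^*)$. The chain rule, the independence of the $h_j$, and convexity give

$$a+\xi\ge I(h;\theta^*)/d\ge I(\bar\pi).$$

A union bound gives $\mathbb P(\theta^*=x\mid h,m)\le n(m)q_m(x)$. Taking logarithms at $x=\theta^*$ and then expectations,

$$db\ge d\xi+\mathbb E\,D(P_{\theta^*\mid m}\|q_m)\ge d\xi+D(P_{\theta^*}\|p^{\otimes d})\ge d\xi+d\,D(\bar\pi_2\|p).$$

The second inequality uses joint convexity and $\mathbb Eq_m=p^{\otimes d}$. The third uses subadditivity of entropy and convexity. The payoff $\mathbb E_{\bar\pi}u-c_ca-c_sb$ equals

$$\Psi(\bar\pi)-c_{\min}\big(a+\xi-I(\bar\pi)\big)-c_s\big(b-\xi-D(\bar\pi_2\|p)\big)-(c_c-c_{\min})a-(c_s-c_{\min})\xi.\tag{19}$$

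All the subtracted terms are nonnegative, so the payoff is at most $\Psi(\pi^*)$.

**Lower bound.** Write $\pi=\pi^*$, $I_*=I(\pi)$ and $D_*=D(\pi_2\|p)$. Fix $\varepsilon\in(0,1)$.

Suppose first that $c_c<c_s$. With probability $1-\varepsilon$, the user draws each $m_j$ independently from $\pi(\cdot\mid h_j)$. Otherwise she sends $m=h$. Convexity in the channel gives $I(h;m)\le d(I_*+\varepsilon\log|\mathcal X|)$. Bayes' rule gives

$$q_m(m)\ge\frac{\varepsilon p^{\otimes d}(m)}{(1-\varepsilon)\pi_2^{\otimes d}(m)+\varepsilon p^{\otimes d}(m)}\ge\varepsilon\min\Big\{1,\frac{p^{\otimes d}(m)}{\pi_2^{\otimes d}(m)}\Big\}.$$

Conditional on the first branch, the law of large numbers shows that this is at least $\varepsilon e^{-d(D_*+\varepsilon)}$ with probability tending to one. A set of $\lceil e^{d(D_*+2\varepsilon)}\rceil$ samples then contains $m$ with probability tending to one. The payoff is at least $\Psi(\pi)-O(\varepsilon)-o(1)$.

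Suppose next that $c_c\ge c_s$. The user sends nothing, and we use the standard random-coding argument. Under $(h,\theta)\sim\pi^{\otimes d}$, with probability tending to one,

$$u_d(h,\theta)\ge\mathbb E_\pi u-\varepsilon\quad\text{and}\quad\pi^{\otimes d}(\theta\mid h)\le e^{d(I_*+D_*+\varepsilon)}p^{\otimes d}(\theta).$$

For $h$ outside a set of vanishing probability, this event has conditional probability at least $\frac12$. For such $h$, a sample from the prior has utility at least $\mathbb E_\pi u-\varepsilon$ with probability at least $\frac12e^{-d(I_*+D_*+\varepsilon)}$. Taking $n=\lceil e^{d(I_*+D_*+2\varepsilon)}\rceil$ again gives payoff at least $\Psi(\pi)-O(\varepsilon)-o(1)$.

Letting $\varepsilon\to0$ proves Part 1.

**Optimal effort.** Let $c_c<c_s$. Along an asymptotically optimal sequence, (19) forces $\Psi(\bar\pi)\to\Psi(\pi^*)$ and forces each subtracted term to vanish. Hence $\bar\pi\to\pi^*$, $\xi\to0$, $a\to I_*$ and $b\to D_*$.

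Finally, let $u(x,y)=\mathbf 1\{x=y\}$ with $p$ nonuniform. The maximizer of (18) has full support, since at a boundary point the derivative toward $p\otimes p$ is $+\infty$. Its first-order condition is

$$\pi^*(y\mid x)\propto p(y)\big(\pi_2^*(y)/p(y)\big)^{1-c_s/c_c}e^{u(x,y)/c_c}.$$

This conditional law depends on $x$, so $I_*>0$.

If $\pi_2^*=p$, then $p$ is stationary for the kernel $p(y)e^{u(x,y)/c_c}/Z(x)$, where $Z(x)=1+(e^{1/c_c}-1)p(x)$. This kernel is positive and reversible, and its unique stationary law is proportional to $pZ$. So $Z$ is constant and $p$ is uniform, a contradiction. Hence $D_*>0$. ∎
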